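# The Round Complexity of Collaborative Non-convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes of a network, each holding $m$ samples from one distribution, that seek an $\varepsilon$-stationary point of a non-convex population risk. We determine how many communication rounds this takes when $\varepsilon$ is below the sampling error of a single node and the network has enough data for a one-pass method. For $K$-smooth losses and initial gap $\Delta$, the answer on a complete network is $\Theta\big(K\Delta/(\sqrt m\,\varepsilon^2)\big)$. If only the population risk is smooth, it is $\Theta(K\Delta/\varepsilon^2)$, so local computation saves at most a constant factor. The lower bounds hold in polynomial dimension $p$ for *all* randomized protocols, even with unlimited local computation and messages of $e^{\sqrt p}$ bits. We extend both results to every vertex-transitive network, up to logarithmic factors, and attain them with a quantized method named `Tour-DSGD`. The topology enters through the growth of its balls. For smooth losses, a two-dimensional torus is as good as a complete graph up to logarithms, while on a ring nothing beats passing the model from node to node.

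## 1 Introduction

In collaborative learning, computing nodes fit a common model by exchanging messages with their neighbors. The reason to collaborate is statistical. A node with $m$ samples and gradient variance $\gamma^2$ can measure the population gradient only to accuracy $\gamma/\sqrt m$. To do better it needs the data of other nodes.

Each exchange has a cost, since vectors must be transmitted and slow nodes must be waited for or dropped. Reisizadeh, Taheri, Mokhtari, Hassani and Pedarsani [17] made rounds cheaper through quantization and computation deadlines. Their guarantee for non-convex losses requires $O(\varepsilon^{-6})$ rounds to make the empirical gradient smaller than $\varepsilon$.

This leaves a more basic question: *how many rounds does collaboration need?* One might hope for very few, because all nodes sample the same distribution. They could solve their local problems exactly and then exchange ensembles, Hessians or synthetic data sets. Lower bounds for gradient methods do not exclude such schemes.

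We answer the question for arbitrary protocols. Let $r(g)$ be the radius at which a ball of the network first contains more than $g$ nodes. For smooth losses on a vertex-transitive network, in the regime specified in Section 4, the optimal number of rounds is
$$
\widetilde\Theta\left(\frac{K\Delta}{\sqrt m\,\varepsilon^2}\cdot\max_{1\le g\lesssim \gamma^2/(m\varepsilon^2)}\frac{r(g)}{\sqrt g}\right). \tag{1}
$$
On complete graphs and rings our bounds match up to constants. Thus unlimited computation on $m$ local samples is worth a factor $\sqrt m$ in rounds, and no more.

The lower bound rests on two ideas. First, we hide a chain of directions among exponentially many decoys. The decoys barely affect the population risk, but a node that inspects its entire loss function cannot tell them from the true chain. Second, each link of the chain is spread thinly over many samples. We show that a small group of nodes cannot even produce a long list containing the next link, so its messages say almost nothing about the link after that.

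**Related Work.** Compressed decentralized methods with faster rates than [17] are now known; see for instance [10]. With a central server, variance-reduced local methods have a term $K\Delta/(\sqrt b\,\varepsilon^2)$ in their round complexity, where $b$ is the number of local gradients per round [14, 16]. The closest work to ours is that of Patel et al. [16]. Their lower bound concerns zero-respecting gradient algorithms, and its corresponding term has $b$ in place of $\sqrt b$.

Oracle lower bounds are also known for intermittent communication [20] and for networks with heterogeneous local functions [13]. Optimal times under latency and bandwidth constraints are studied in [19, 18], where graph quantities other than the spectral gap already appear. All of these models limit how a node accesses its data.

Arjevani and Shamir [2] allow much stronger local computation on convex problems, under a structural assumption on the iterates. They ask for multi-round lower bounds without such an assumption. Lee et al. [12] treat randomly partitioned convex problems for a restricted class of methods. Unrestricted lower bounds such as [11] count bits and do not force many rounds when messages are long. We know of no published tight round bound for arbitrary protocols on i.i.d. non-convex data.

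Our proofs borrow several ideas. Chain-like objectives come from [5], and placing the noise on one active link comes from [1]. Random flags on an exponentially large code were used by Feldman [8]. Our induction follows the pattern of pointer chasing [15], and hidden paths appear in communication lower bounds for local search [4]. The estimator in our algorithm is a nested form of SPIDER [7, 21, 3], and our tour is built from a net tree [9].

## 2 Problem Setup

Let $\ell(x,\theta)$ be a known loss, differentiable in $x\in\mathbb R^p$, and let $\mathcal P$ be an unknown distribution. The population risk is
$$
L(x)=\mathbb E_{\theta\sim\mathcal P}[\ell(x,\theta)].
$$
A point $x$ is *$\varepsilon$-stationary* if $\|\nabla L(x)\|\le\varepsilon$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Collaborative Learning Perspective.** The nodes form a known connected undirected graph on $n\ge2$ vertices. Each node holds $m$ samples, and all $N=mn$ samples are drawn independently from $\mathcal P$.

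A *protocol* proceeds in synchronous rounds. In each round, every node sends a bit string to each neighbor. The string is an arbitrary function of the node's samples, the messages it received earlier, and shared randomness. At the end, each node may output a point.

Our lower bounds apply to the outputs of all nodes at once. In our upper bounds one designated node outputs the solution; broadcasting it takes a further number of rounds at most the diameter.

Some limit on message length is necessary, since otherwise the nodes could send their data. Our lower bounds allow $e^{\sqrt p}$ bits per message.

**Network Parameters.** For an integer $1\le g<n$, define:

- $r^-(g)$, the least radius at which *some* ball has more than $g$ nodes;
- $r^+(g)$, the least radius at which *every* ball has more than $g$ nodes.

These agree on vertex-transitive graphs. Let $\gamma^2$ bound the gradient variance, and fix a sufficiently small absolute constant $c_0$. Set
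$$
g_*=\left\lfloor \frac{c_0\gamma^2}{m\varepsilon^2}\right\rfloor,\qquad
\Psi^\pm=\max_{1\le g\le g_*}\frac{r^\pm(g)}{\sqrt g}. \tag{2}
$$
Up to a constant, $g_*$ is the number of nodes whose data are needed to measure one gradient to accuracy $\varepsilon$.

## 3 Proposed `Tour-DSGD` Method

The method maintains one model, which travels through the network and reads each sample at most once. Frequent small corrections to the gradient use nearby data. Rare large corrections use data from farther away. Below, $K$ is the smoothness constant and $\Delta$ bounds $L(0)-\inf L$.

**Data Tour.** Arrange the nodes in the cyclic order given by Lemma 4, and list their samples in this order. Start at a uniformly random position in the resulting cycle of $N$ samples. Each batch consists of the next unread samples.

The current holder of the model sends the query points to the owners of the batch. It collects the sum of their answers along a shortest-path tree. It then passes its state to the owner of the last sample read.

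**Multi-Scale Gradient Computation.** Set
$$
h=\frac{\varepsilon}{100K},\qquad I=\left\lceil\frac{\Delta}{Kh^2}\right\rceil,\qquad
J=\left\lceil\log_2\frac{\gamma}{Kh}\right\rceil,\qquad j_0=\lfloor\log_4m\rfloor .
$$
The *level* $j(t)$ of iteration $t$ is the largest $j\le J$ such that $2^j$ divides $t$. In particular, $j(0)=J$. An iteration of level $j$ uses a batch of size
$$
B_j=4^jw_j,\qquad w_j=1+\min\{|j-j_0|,\,J-j\}^2. \tag{3}
$$

**Quantized Message-Passing.** Let $Q_\eta$ round each coordinate toward zero to a multiple of $\eta/\sqrt p$. Its error has norm at most $\eta$. Nodes use the quantized gradients $\widehat\nabla\ell=Q_\eta(\nabla\ell)$ with $\eta=Kh/(2J+2)$.

> **Algorithm 1:** `Tour-DSGD`
>
> 1. Set $x_0=0$ and draw $\tau$ uniformly from $\{0,\dots,I-1\}$.
> 2. For $t=0,\dots,\tau-1$, let $j=j(t)$, take the next batch $\mathcal S$ of $B_j$ samples, and compute
> $$
> v_t=\begin{cases}\frac1{B_j}\sum_{\theta\in\mathcal S}\widehat\nabla\ell(x_t,\theta),&j=J,\\[4pt]
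> v_{t-2^j}+\frac1{B_j}\sum_{\theta\in\mathcal S}\big(\widehat\nabla\ell(x_t,\theta)-\widehat\nabla\ell(x_{t-2^j},\theta)\big),&j<J.\end{cases}
> $$
> Update $x_{t+1}=x_t-h\,Q_{1/10}(v_t/\|v_t\|)$, with no move if $v_t=0$.
> 3. Output $x_\tau$.

The recursion for $v_t$ passes through at most $J+1$ iterations, all of distinct levels. The state consists of their iterates and batch sums, which is all that later iterations need.

## 4 Convergence Analysis and Lower Bounds

We state the guarantees of `Tour-DSGD` together with the corresponding lower bounds. All proofs are in Section 6.

**Assumption 1.** $L(0)-\inf L\le\Delta$, and $\nabla L$ is $K$-Lipschitz.

**Assumption 2.** For every $x$, $\mathbb E\,\nabla\ell(x,\theta)=\nabla L(x)$ and $\mathbb E\|\nabla\ell(x,\theta)-\nabla L(x)\|^2\le\gamma^2$.

**Assumption 3.** For every $\theta$, the map $\nabla\ell(\cdot,\theta)$ is $K$-Lipschitz.

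Assumptions 2 and 3 are the conditions on the loss in the non-convex theorem of [17]. We write
$$
S=\frac{K\Delta}{\varepsilon^2}
$$
for the iteration complexity of exact gradient descent. Throughout, we work in the regime
$$
1\le g_*<n,\qquad \gamma\varepsilon\le c_0K\Delta. \tag{4}
$$
The first condition places $\varepsilon$ between the sampling errors of the whole network and of one node, up to constants. The second only asks that $\varepsilon$ be small.

### 4.1 Smooth Losses

**Theorem 1 (Smooth Losses).** *Consider any connected network, Assumptions 1–3, and the regime (4).*

*(a) Let $p\ge CS^3\log(nS)$. There are a loss and a finite family of distributions satisfying the assumptions with the following property. Take any protocol with messages of at most $e^{\sqrt p}$ bits and at most*
$$
c\,\frac{S}{\sqrt m}\,\Psi^-
$$
*rounds. For some distribution in the family, with probability at least $0.99$, no node outputs an $\varepsilon$-stationary point.*

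*(b) Let $p$ be arbitrary and $N\ge CS\gamma/\varepsilon$. With probability at least $3/4$, `Tour-DSGD` outputs an $\varepsilon$-stationary point within*
$$
C\,\frac{S}{\sqrt m}\,\Psi^+\log^4 n
$$
*rounds, using messages of $O(p\log^2(pN))$ bits. On complete graphs and rings, the factor $\log^4n$ can be omitted.*

Part (a) charges nothing for computation, so no choice of deadlines or local solvers can avoid it. The data requirement in part (b) is that of centralized one-pass SPIDER [7].

**Remark 1.** The dimension in part (a) grows only logarithmically with $n$. The bound therefore holds even when the network has far more samples than parameters. When $N\ge Cp\gamma/\varepsilon$, it also holds, with probability $0.98$, for stationarity of the pooled *empirical* risk. This is the criterion analyzed in [17].

**Remark 2.** The statistical target proposed in [17] has order $1/\sqrt{mn}$. Take $\varepsilon=\gamma/\sqrt{mn}$ with $n$ large enough for (4). Since $\Psi^-\ge1$, any dimension-free guarantee at this accuracy needs $\Omega(n\sqrt m\,K\Delta/\gamma^2)$ rounds on every network.

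### 4.2 Smooth Population Risk

The saving of $\sqrt m$ disappears without Assumption 3.

**Theorem 2 (Smooth Risk).** *Consider any connected network, Assumptions 1–2, and the regime (4).*

*(a) The conclusion of Theorem 1(a) holds with $c\,S\,r^-(g_*)$ rounds.*

*(b) Let $N\ge CS\gamma^2/\varepsilon^2$, and run `Tour-DSGD` with $J=0$ and $B_0=\lceil\gamma^2/(Kh)^2\rceil$. The conclusion of Theorem 1(b) holds with $C\,S\,r^+(g_*)\log n$ rounds. On complete graphs and rings, the factor $\log n$ can be omitted.*

With $J=0$ the method is normalized mini-batch SGD. It takes no local steps, yet on a complete network it is optimal among all protocols.

**Remark 3 (Scope).** We do not prove a lower bound for $\varepsilon\gg\gamma/\sqrt m$, and we do not determine the optimal total number of bits. On irregular graphs, $\Psi^-$ and $\Psi^+$ can differ. Samples in the hard family have exponentially long descriptions. Some such feature is unavoidable, because data that fit in a message can simply be sent.

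## 5 Results for Standard Networks

On a complete graph $r^\pm(g)=1$, and on a ring $r^\pm(g)=\lceil g/2\rceil$. On a square two-dimensional torus, $r^\pm(g)=\Theta(\sqrt g)$. Substituting these values gives the following optimal numbers of rounds, under the conditions of the theorems.

| Network | Smooth losses | Smooth risk only |
|---|---|---|
| Complete graph | $\Theta\!\left(\frac{K\Delta}{\sqrt m\,\varepsilon^2}\right)$ | $\Theta\!\left(\frac{K\Delta}{\varepsilon^2}\right)$ |
| Any graph of diameter $O(\log n)$ | $\widetilde\Theta\!\left(\frac{K\Delta}{\sqrt m\,\varepsilon^2}\right)$ | $\widetilde\Theta\!\left(\frac{K\Delta}{\varepsilon^2}\right)$ |
| Two-dimensional torus | $\widetilde\Theta\!\left(\frac{K\Delta}{\sqrt m\,\varepsilon^2}\right)$ | $\widetilde\Theta\!\left(\frac{K\Delta\gamma}{\sqrt m\,\varepsilon^3}\right)$ |
| Ring | $\Theta\!\left(\frac{K\Delta\gamma}{m\,\varepsilon^3}\right)$ | $\Theta\!\left(\frac{K\Delta\gamma^2}{m\,\varepsilon^4}\right)$ |

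Here $\widetilde\Theta$ hides powers of $\log n$. The entries for the ring are the one-pass sample requirements divided by $m$. They are attained by letting one node work at a time.

On a graph of diameter $D$ we have $r^+(g)\le\min\{g,D\}$, so $\Psi^+\le\sqrt D$. If the graph has a symmetric gossip matrix with spectral gap $1-\beta$, then $D=O(\log n/\sqrt{1-\beta})$ [6]. Hence for smooth losses the topology costs at most a factor $\widetilde O((1-\beta)^{-1/4})$. For heterogeneous local functions, the corresponding worst-case factor for gradient methods is $(1-\beta)^{-1/2}$ [13].

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.

[2] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015. arXiv:1506.01900.

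[3] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023. arXiv:2206.00846.

[4] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. *STOC*, 2019.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020. arXiv:1710.11606.

[6] F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.

[7] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[8] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[9] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

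[10] A. Koloskova, T. Lin, S. Stich, M. Jaggi. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020.

[11] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. *NeurIPS*, 2021. arXiv:2010.08222.

[12] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

[13] Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

[14] T. Murata, T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

[15] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[16] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

[17] A. Reisizadeh, H. Taheri, A. Mokhtari, H. Hassani, R. Pedarsani. Robust and communication-efficient collaborative learning. *NeurIPS*, 2019. arXiv:1907.10595.

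[18] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

[19] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. *NeurIPS*, 2024.

[20] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[21] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## 6 Supplementary Material

### 6.1 Hiding a Chain Among Decoys

Fix integers $T\ge2$, $d\ge1$ and $k\ge1$. Put $\rho=c_1/(T\sqrt k)$, where $c_1$ is a small absolute constant.

Choose a code $\mathcal Z\subset\{\pm d^{-1/2}\}^d$ of $M=\lceil e^{d/8}\rceil$ unit vectors at pairwise distance at least $1$. A greedy choice works: by Hoeffding's inequality, each chosen vector excludes at most an $e^{-d/8}$ fraction of the cube.

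**Distributions.** A *record* consists of a flag $a\in\{0,1\}$ and a hint $\xi\in\{\pm\sqrt{k/d}\}^d$, so $\|\xi\|=\sqrt k$. We use two kinds of random records.

- A *null* record has $a\sim\mathrm{Bernoulli}(\rho)$ and an independent uniform hint.
- A record *pointing to* $w\in\mathcal Z$ has $a=1$ and independent hint coordinates with $\mathbb E\xi=w$.

The density of the second law with respect to the first has second moment
$$
\rho^{-1}(1+1/k)^d\le e^{d/k}/\rho. \tag{5}
$$

A sample $\theta$ contains a record $(a_{t,z},\xi_{t,z})$ for every $0\le t<T$ and $z\in\mathcal Z$. Fix a public $u_0\in\mathcal Z$. For $u=(u_1,\dots,u_T)\in\mathcal Z^T$, the distribution $\mathcal P_u$ has independent records. The *true* record $(t,u_t)$ points to $u_{t+1}$. All other records are null and are called *decoys*.

**Loss.** Fix the following smooth maps on $\mathbb R^d$, with first and second derivatives bounded by absolute constants in operator norm.

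- $\psi:\mathbb R^d\to[0,1]$ equals $1$ for $\|y\|\le1/8$ and $0$ for $\|y\|\ge1/4$. Being nonnegative with bounded Hessian, it satisfies $\|\nabla\psi\|^2\le C\psi$.
- $\varphi:\mathbb R^d\to[0,1]$ is radial and nonincreasing in $\|y\|$. It vanishes for $\|y\|\ge3/8$, and its radial derivative is at most $-1$ for $1/8\le\|y\|\le1/4$.
- $\sigma:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz, is the identity for $\|y\|\le2$, and satisfies $\|\sigma\|\le3$.

All three can be built from fixed one-dimensional radial profiles.

For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$ and $1\le t<T$, let $z_t$ be a codeword nearest to $x_t$. Define the gate $b_t=a_{t,z_t}\psi(x_t-z_t)$, and put $z_0=u_0$ and $b_0=1$. Let
$$
\omega_t=b_t\prod_{t<s<T}(1-b_s),\qquad
H(x,\theta)=\sum_{t=0}^{T-1}\omega_t\,\langle\xi_{t,z_t},\sigma(x_{t+1})\rangle,
$$
$$
\ell_0(x,\theta)=\tfrac12\|x\|^2-A\sum_{t=1}^{T-1}a_{t,z_t}\varphi(x_t-z_t)-H(x,\theta). \tag{6}
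$$
The constant $A$ is chosen after Lemma 1. The terms involving $z_t$ vanish near any point where $z_t$ changes, so $\ell_0$ is smooth. Note that $\ell_0$ does not depend on $u$.

**Lemma 1.** *For arbitrary flags and arbitrary hint vectors of norm at most $\eta$, we have $|H|\le3\eta$ and $\|\nabla H\|,\|\nabla^2H\|\le C_1\eta$, where $C_1$ is absolute.*

*Proof.* The vector $\omega$ is the law of the index of the last success in independent trials with success probabilities $b_0,\dots,b_{T-1}$. Thus $\|\omega\|_1=1$, which bounds $|H|$.

For $1\le r<s<T$, put
$$
P_s=\prod_{q>s}(1-b_q),\qquad P_{rs}=\prod_{q>r,\ q\ne s}(1-b_q).
$$
The vector $\omega$ is multilinear in the gates, and a trial matters only when all later trials fail. Hence $\|\partial_s\omega\|_1\le2P_s$ and $\|\partial_r\partial_s\omega\|_1\le2P_{rs}$. Moreover,
$$
\sum_sb_sP_s\le1,\qquad\sum_{r<s}b_rb_sP_{rs}\le1,
$$
because the terms of each sum are probabilities of disjoint events.

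Differentiate along a unit direction $e=(e_1,\dots,e_T)$. We have $|\dot b_s|\le C\sqrt{b_s}\,\|e_s\|$ and $|\ddot b_s|\le C\|e_s\|^2$. By Cauchy–Schwarz,
$$
\|\dot\omega\|_1\le C\sum_sP_s\sqrt{b_s}\,\|e_s\|\le C,
$$
$$
\|\ddot\omega\|_1\le C\sum_s\|e_s\|^2+C\sum_{r<s}P_{rs}\sqrt{b_rb_s}\,\|e_r\|\|e_s\|\le C.
$$
Each factor $\langle\xi_{t,z_t},\sigma(x_{t+1})\rangle$ and its first two derivatives are at most $C\eta$ in absolute value. The product rule completes the proof. ∎

Set $A=2C_1+3$, and let $L_u$ be the risk of $\ell_0$ under $\mathcal P_u$.

**Lemma 2.** *For every $u$:*

1. *Each $\ell_0(\cdot,\theta)$ is $C\sqrt k$-smooth, and $L_u$ is $C$-smooth.*
2. *$L_u(0)-\inf L_u\le CT$.*
3. *The gradient variance is at most $Ck$ at every point.*
4. *If $\|x_T-u_T\|>1/4$, then $\|\nabla L_u(x)\|\ge1/8$.*

*Part 4 holds more generally for the risk under any distribution in which true flags equal $1$, each decoy flag has mean at most $2\rho$, and $\|\mathbb E\xi_{t,u_t}-u_{t+1}\|\le1/16$ for all $t$.*

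*Proof.* The first two terms of (6) have bounded block-diagonal Hessians. Lemma 1 with $\eta=\sqrt k$ then gives the smoothness of $\ell_0$.

Conditionally on the flags, $H$ is linear in the hints, whose means have norm at most $1$. Lemma 1 with $\eta=1$ therefore shows that $L_u$ is $C$-smooth and $L_u\ge-AT-3$. Since $L_u(0)=0$, parts 1 and 2 follow.

Fix $x$. Let $Z$ count the indices $1\le t<T$ with $z_t\ne u_t$ and $a_{t,z_t}=1$. The gradient of $\ell_0$ differs from a deterministic vector by at most $C\sqrt Z+C_1\sqrt k$. Since $\mathbb EZ\le\rho T\le1$, part 3 follows.

We prove part 4 in its general form. Let $\theta^\circ$ be $\theta$ with all decoy flags set to zero, and let $L^\circ=\mathbb E\,\ell_0(\cdot,\theta^\circ)$. The gradients of $\ell_0(\cdot,\theta)$ and $\ell_0(\cdot,\theta^\circ)$ at $x$ agree if $Z=0$. Otherwise they differ by at most $C\sqrt Z+2C_1\sqrt k\le C\sqrt k\,Z$. For small $c_1$, the gradient of the risk is thus within $2C\sqrt k\,\rho T\le1/16$ of $\nabla L^\circ(x)$.

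It remains to show $\|\nabla L^\circ(x)\|\ge3/16$. The function $L^\circ$ is (6) with only the true flags on and with the hints replaced by their means $\bar\xi_t$. These have norm at most $17/16$.

Suppose first that $1/8\le\|x_t-u_t\|\le1/4$ for some $1\le t<T$. Then the $\varphi$ term dominates in block $t$:
$$
\|\nabla_{x_t}L^\circ(x)\|\ge A-\tfrac54-2C_1>1.
$$

Otherwise every gate is locally constant and equals $0$ or $1$. Let $t\ge0$ be the last index with $b_t=1$. Near $x$ we have $H=\langle\bar\xi_t,\sigma(x_{t+1})\rangle$. Also $\|x_{t+1}-u_{t+1}\|>1/4$, by the choice of $t$ if $t+1<T$ and by hypothesis if $t+1=T$.

If $\|x_{t+1}\|\le2$, then for some $\alpha\ge0$,
$$
\nabla_{x_{t+1}}L^\circ(x)=(1+\alpha)(x_{t+1}-u_{t+1})+(u_{t+1}-\bar\xi_t).
$$
This vector has norm at least $1/4-1/16=3/16$. If $\|x_{t+1}\|>2$, the $\varphi$ term vanishes, and the block gradient has norm at least $2-17/16$. ∎

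### 6.2 Bounding the Progress of a Protocol

The next lemma shows that a protocol needs $r$ rounds for each link of the chain.

**Lemma 3.** *Suppose every ball of radius $r-1$ has at most $g$ nodes, and*
$$
\chi:=(e^{d/k}/\rho)^{mg}\le M^{1/16}.
$$
*Draw $u$ uniformly from $\mathcal Z^T$, and draw the data from $\mathcal P_u$. Consider a deterministic protocol with $(T-1)r$ rounds and at most $\exp(M^{1/8})$ possible transcripts, after which each node names a codeword. The probability that some node names $u_T$ is at most $(2n)^{T+2}M^{-1/32}$.*

*Proof.* Write $X_i$ for the data of node $i$, and $X_{i,t}(z)$ for its $m$ records at position $(t,z)$. We call $X_{i,t}=(X_{i,t}(z))_{z\in\mathcal Z}$ its *table $t$*. Let $\mathsf Q$ be the law of $m$ null records. Let $\lambda_w$ be the density, with respect to $\mathsf Q$, of $m$ records pointing to $w$.

For $0\le s\le T$, define a joint law $\mathbb P_s$ of $u$ and the data. Under $\mathbb P_s$, the vector $u$ is uniform and the records are independent given $u$. Records $(t,u_t)$ with $t<s$ point to $u_{t+1}$, and all others are null. The actual law is $\mathbb P_T$.

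Divide the rounds into phases of length $r$. Let $\Pi_s$ contain all messages of the first $s$ phases. Fixing $\Pi_s$ restricts each $X_i$ to its own set: the data that produce the outgoing messages of node $i$ from its incoming ones. Hence, if the nodes' data are independent given $u$, they remain independent given $(u,\Pi_s)$. This is the *rectangle property*.

For $0\le s<T$, put
$$
\lambda_{i,s}=\lambda_{u_{s+1}}\big(X_{i,s}(u_s)\big),\qquad
\Lambda_{i,s}=\mathbb E_s[\lambda_{i,s}\mid u,\Pi_s],\qquad
e_s=\max_i\mathbb E_s(1-\Lambda_{i,s})_+ .
$$
Since $\Pi_0$ is empty, $e_0=0$.

*Step 1: a small group cannot list the next link.* Let $\mathcal B$ be a fixed set of at most $g$ nodes. Let $\mathcal L\subset\mathcal Z$ be a function of $(\Pi_s,X_{\mathcal B})$ with $|\mathcal L|\le\sqrt M$. We claim that
$$
\mathbb P_{s+1}(u_{s+1}\in\mathcal L)\le2ne_s+M^{-1/32}. \tag{7}
$$

For any set $\mathcal A$ of nodes, let $\mathbb P_s^{\mathcal A}$ have density $\prod_{i\in\mathcal A}\lambda_{i,s}$ with respect to $\mathbb P_s$. Thus $\mathbb P_s^{[n]}=\mathbb P_{s+1}$. By the rectangle property, the marginal density on $(u,\Pi_s)$ is $\prod_{i\in\mathcal A}\Lambda_{i,s}$. The total variation distance between the marginals of $\mathbb P_s^{\mathcal A}$ and $\mathbb P_s$ is therefore
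$$
\mathbb E_s\Big(1-\prod_{i\in\mathcal A}\Lambda_{i,s}\Big)_+\le\sum_{i\in\mathcal A}\mathbb E_s(1-\Lambda_{i,s})_+\le ne_s.
$$

Given $(u,\Pi_s)$, the law of $X_{\mathcal B}$ is the same under $\mathbb P_s^{\mathcal B}$ and $\mathbb P_{s+1}$, again by the rectangle property. So the two laws of $(u,\Pi_s,X_{\mathcal B})$ are within $2ne_s$ in total variation.

Under $\mathbb P_s$, the codeword $u_{s+1}$ is independent of all the data. By Cauchy–Schwarz and (5),
$$
\mathbb P_s^{\mathcal B}(u_{s+1}\in\mathcal L)\le\sqrt{\chi\,\mathbb P_s(u_{s+1}\in\mathcal L)}\le\sqrt{\chi M^{-1/2}}\le M^{-1/32}.
$$
This proves (7).

*Step 2: a node's messages are informative about only a short list.* Fix $s\le T-2$ and a node $i$, and work under $\mathbb P_{s+1}$. Let $Y$ be the data of node $i$ outside table $s+1$. That table has law $\mathsf Q^{\otimes\mathcal Z}$ and is independent of $u$ and of all other data.

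Let $\nu$ be its conditional law given $(u,\Pi_{s+1},Y)$. By the rectangle property, $\nu$ is $\mathsf Q^{\otimes\mathcal Z}$ conditioned on producing the outgoing messages of node $i$. Consequently $\nu$ is determined by $Y$, those outgoing messages, and the messages that $i$ received before the last round of phase $s+1$. It has no further dependence on $u$.

A message sent in round $q$ of phase $s+1$ is determined by $\Pi_s$ and the data within distance $q-1$ of its sender. Hence $\nu$ is a function of $(\Pi_s,X_{\mathcal B})$, where $\mathcal B$ is the ball of radius $r-1$ around $i$.

Write $\nu_z$ for the marginal of $\nu$ at $z$, and define
$$
\mathcal L=\{z:\ \mathrm{KL}(\nu_z\|\mathsf Q)>M^{-1/4}\}.
$$
Relative entropy is superadditive with respect to a product measure. Therefore
$$
\mathbb E\sum_z\mathrm{KL}(\nu_z\|\mathsf Q)\le\mathbb E\,\mathrm{KL}(\nu\|\mathsf Q^{\otimes\mathcal Z})=\mathrm I(X_{i,s+1};\Pi_{s+1}\mid u,Y)\le M^{1/8}.
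$$
By Markov's inequality, $|\mathcal L|>\sqrt M$ has probability at most $M^{-1/8}$. Apply (7), replacing $\mathcal L$ by the empty set whenever it is too large. This gives
$$
\mathbb P_{s+1}(u_{s+1}\in\mathcal L)\le2ne_s+2M^{-1/32}. \tag{8}
$$

*Step 3: the recursion.* For $z\notin\mathcal L$, Pinsker's inequality gives $\mathrm{TV}(\nu_z,\mathsf Q)\le M^{-1/8}$. Using Cauchy–Schwarz and $(\mathsf Q-\nu_z)_+\le\mathsf Q$, we get for every $w$
$$
1-\mathbb E_{\nu_z}\lambda_w\le\sum\lambda_w\,(\mathsf Q-\nu_z)_+\le\sqrt{\mathbb E_{\mathsf Q}\lambda_w^2\cdot\mathrm{TV}(\nu_z,\mathsf Q)}\le M^{-1/32}. \tag{9}
$$
For $z\in\mathcal L$, the left side is at most $1$.

Take $z=u_{s+1}$ and $w=u_{s+2}$. Then $\Lambda_{i,s+1}$ is the conditional expectation of $\mathbb E_{\nu_z}\lambda_w$ given $(u,\Pi_{s+1})$. Jensen's inequality, (8) and (9) yield
$$
e_{s+1}\le2ne_s+3M^{-1/32}.
$$
Hence $e_{T-1}\le3(2n)^{T-1}M^{-1/32}$.

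Finally, the codeword named by node $i$ is a function of $(\Pi_{T-1},X_i)$. Apply (7) with $s=T-1$ and $\mathcal B=\{i\}$, and sum over $i$. The total is at most $4n(2n)^TM^{-1/32}$, which proves the lemma. ∎

### 6.3 Proof of Theorems 1(a) and 2(a)

For Theorem 1, let $g\le g_*$ attain the maximum defining $\Psi^-$. For Theorem 2, let $g=g_*$. In both cases put $r=r^-(g)$ and $k=256mg$. Every ball of radius $r-1$ then has at most $g$ nodes.

Let $\kappa=C\sqrt k$ for Theorem 1 and $\kappa=C$ for Theorem 2, with $C\ge1$ as in Lemma 2(1). Set
$$
T=\lfloor cS/\kappa\rfloor,\qquad d=\lfloor p/T\rfloor,\qquad
\zeta=\frac{16\varepsilon\kappa}{K},\qquad
\ell(x,\theta)=16\varepsilon\zeta\,\ell_0(x/\zeta,\theta).
$$
The last $p-Td$ coordinates are unused. By (2) and (4),
$$
\sqrt k\le16\sqrt{c_0}\,\gamma/\varepsilon\le16c_0^{3/2}S.
$$
For small $c_0$ this gives $2\le T\le S$ and $k\le S^2$.

We check the assumptions using Lemma 2.

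- The required smoothness constant is at most $16\varepsilon\kappa/\zeta=K$.
- The initial gap is at most $C\varepsilon^2\kappa T/K\le\Delta$, for small $c$.
- The variance is at most $C\varepsilon^2k\le\gamma^2$, for small $c_0$.

Next we check the conditions of Lemma 3. We have $d\ge p/(2S)$ and $p\ge CS^3\log(nS)$. Thus $d$ exceeds any desired constant multiple of
$$
k\log(1/\rho)+T\log(2n)+\sqrt p.
$$
In particular,
$$
\log\chi=\frac d{256}+\frac k{256}\log\frac1\rho\le\frac d{128}\le\frac1{16}\log M.
$$
Since $r\le n$, a protocol with $(T-1)r$ rounds sends at most $n^3T$ messages. The logarithm of its number of transcripts is at most $n^3T(e^{\sqrt p}+1)\le M^{1/8}$. We also have $(2n)^{T+2}M^{-1/32}\le0.01$.

By Lemma 2(4), any $\varepsilon$-stationary point satisfies $\|x_T/\zeta-u_T\|\le1/4$. A node holding such a point can name $u_T$ by rounding to the nearest codeword.

Fix the protocol's randomness, apply Lemma 3, and average. Over uniform $u$, the probability that some node succeeds within $(T-1)r$ rounds is at most $0.01$. The same bound therefore holds for some fixed $u$. Since $(T-1)r\ge cSr/\kappa$, both lower bounds follow. ∎

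*Proof of Remark 1.* We apply the general form of Lemma 2(4) to the empirical distribution of all $N$ samples. By the Chernoff bound, some decoy flag has frequency above $2\rho$ with probability at most $TMe^{-\rho N/3}$. By Chebyshev's inequality, some true hint has an empirical mean more than $1/16$ from its target with probability at most $256kT/N$. Since $Td\le p$, $k\le d$ and $\sqrt k\le\gamma/\varepsilon$, these probabilities sum to at most $0.01$ when $N\ge Cp\gamma/\varepsilon$. Outside these events, an empirical $\varepsilon$-stationary point also identifies $u_T$. ∎

### 6.4 Bounding the Cost of the Tour

The diameter of a set of nodes is measured by distances in the whole graph.

**Lemma 4.** *Every connected graph has a cyclic order of its nodes with the following property. For each $1\le g<n$, a uniformly placed window of $g+1$ consecutive nodes has expected diameter at most $Cr^+(g)\log n$.*

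*Proof.* Let $V_0$ be the set of all nodes. For $a\ge1$, let $V_a$ be a maximal subset of $V_{a-1}$ with pairwise distances greater than $2^a$. Attach each point of $V_{a-1}$ to a nearest point of $V_a$. This gives nested partitions, where level $a$ has $|V_a|$ clusters of diameter less than $2^{a+2}$. Order the nodes so that every cluster is an interval.

A window meets two clusters of level $a$ with probability at most $g|V_a|/n$. Its expected diameter is therefore at most
$$
\sum_{a:\,|V_a|\ge2}2^{a+3}\min\{1,\ g|V_a|/n\}.
$$
Put $r=r^+(g)$. The terms with $2^a\le8r$ sum to $O(r)$.

Consider any other term. Each point of $V_a$ starts a shortest path of length greater than $2^a$. On this path, choose the nodes at distances $0,3r,6r,\dots$ up to $2^{a-1}-r$. There are at least $2^a/(8r)$ of them.

Their balls of radius $r$ are disjoint and lie within distance $2^{a-1}$ of the starting point. Balls arising from different points of $V_a$ are therefore disjoint too. Each has more than $g$ nodes, so $|V_a|\,g\,2^a\le8rn$. The term is thus at most $64r$, and there are $O(\log n)$ terms. ∎

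Let $D(B)$ be the expected diameter of the set of owners of $B+1$ consecutive samples, starting at a uniform position. The function $D$ is nondecreasing. It is subadditive, because adjacent windows share an endpoint. Moreover,
$$
D(1)=D(m)/m,\qquad D(gm)\le Cr^+(g)\log n. \tag{10}
$$
Broadcasting the query, collecting a batch of size $B$, and moving the state take at most $3D(B)$ rounds in expectation.

### 6.5 Proof of Theorems 1(b) and 2(b)

For the analysis, let the method run for all $I=\lceil10^4S\rceil$ iterations. We first prove Theorem 1(b).

**Samples.** By (4), $j_0\le J$ and $2^J\le200\gamma/\varepsilon\le I$. Hence at most $2I/2^j$ iterations have level $j$. The number of samples read is at most
$$
2I\sum_{j\le J}2^jw_j\le CI2^J\le CS\gamma/\varepsilon\le N.
$$
So every batch is fresh.

**Accuracy.** Let $\delta_t=v_t-\nabla L(x_t)$. Unrolling the recursion writes $\delta_t$ as a rounding error plus sampling errors from batches of distinct levels. The rounding error has norm at most $(2J+2)\eta=Kh$.

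The sampling errors are martingale differences. At level $J$ the second moment is at most $\gamma^2/4^J\le K^2h^2$. At level $j<J$, we have $\|x_t-x_{t-2^j}\|\le2^jh$, so Assumption 3 bounds the second moment by $K^2h^2/w_j$. Since
$$
\sum_j\frac1{w_j}\le2\sum_{i\in\mathbb Z}\frac1{1+i^2}<7,
$$
we obtain $\mathbb E\|\delta_t\|\le(1+\sqrt7)Kh\le4Kh$.

The step direction has norm at most $1$, and its inner product with $v_t$ is at least $0.9\|v_t\|$. Smoothness gives
$$
L(x_{t+1})\le L(x_t)-0.9h\|\nabla L(x_t)\|+2h\|\delta_t\|+Kh^2/2.
$$
Summing over $t$ and taking expectations,
$$
\mathbb E\|\nabla L(x_\tau)\|\le\frac1{0.9}\Big(\frac\Delta{hI}+8.5Kh\Big)\le11Kh=0.11\,\varepsilon.
$$
The output therefore fails to be $\varepsilon$-stationary with probability at most $0.11$.

**Rounds.** The number of rounds $R$ satisfies
$$
\mathbb ER\le6I\sum_{j\le J}2^{-j}D(B_j). \tag{11}
$$
For $j<j_0$, subadditivity, (10) and $r^+(1)=1$ give $D(B_j)\le CB_j\log n/m$. These terms contribute $O(\log n/\sqrt m)$ to the sum.

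For $j\ge j_0$, put $g=\min\{4^{j-j_0},g_*\}$. Then $B_j\le Cw_jgm$ and $2^{-j}\le2/\sqrt{mg}$. Hence
$$
2^{-j}D(B_j)\le\frac{Cw_j\,r^+(g)\log n}{\sqrt{mg}}\le\frac{Cw_j\Psi^+\log n}{\sqrt m}.
$$
There are $O(\log n)$ such levels, and each has $w_j=O(\log^2n)$. Thus $\mathbb ER\le CS\Psi^+\log^4n/\sqrt m$.

On a complete graph, $D(B)\le\min\{1,B/m\}$. The terms of (11) then decay geometrically away from $j_0$, up to the quadratic weights, and $\mathbb ER\le CS/\sqrt m$.

On a ring, use the natural cyclic order, for which $D(B)\le B/m$. Then $\mathbb ER\le CS\gamma/(m\varepsilon)\le CS\Psi^+/\sqrt m$.

In every case, abort after ten times the bound on $\mathbb ER$. This happens with probability at most $0.1$.

**Message Length.** Every iterate satisfies $\|\nabla L(x_t)\|\le\sqrt{2K\Delta}+KhI$. Abort if the norm of an evaluated sample gradient exceeds this bound by more than $10\gamma\sqrt{2N}$. There are at most $2N$ evaluations, each at a point independent of the sample used. By Chebyshev's inequality, this abort has probability at most $0.01$.

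Otherwise, every coordinate of an iterate or a partial batch sum is an integer multiple of its grid spacing, with the integer bounded by a polynomial in $pN$. A message carries $O(J+1)=O(\log N)$ such vectors. It therefore has $O(p\log^2(pN))$ bits.

The total failure probability is at most $0.11+0.1+0.01<1/4$, which proves Theorem 1(b).

For Theorem 2(b), every iteration uses a fresh batch of size $B_0$. This requires $IB_0\le CS\gamma^2/\varepsilon^2$ samples and gives $\mathbb E\|\delta_t\|\le2Kh$ without Assumption 3. The arguments for accuracy and message length are unchanged. Since $B_0\le Cg_*m$,
$$
\mathbb ER\le3I\,D(B_0)\le CS\,D(g_*m)\le CS\,r^+(g_*)\log n.
$$
On complete graphs and rings, $D(g_*m)\le2r^+(g_*)$, which removes the logarithm. ∎
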